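# An Analysis of Fuzzy Components in NK Landscapes with Large Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao and Culberson asked whether evolutionary algorithms on NK landscapes rely on "fuzzy components" that a direct algorithm could exploit. We answer this question for every interaction structure, for tables with i.i.d. entries over a large alphabet of size $A$, and for a class of algorithms that we call tame. When $A$ is at least a large power of the number $n$ of variables, this class contains bounded-depth circuits and evolutionary algorithms that accept few of the individuals they evaluate. For large constant $A$ and any $n$, it contains bounded-round local search on structures of bounded degree.

We prove unconditionally that a tame algorithm of size $A^s$ is matched, up to a small error, by one pass of exhaustive search over blocks of $O(s)$ variables. For $n=A^{o(1)}$, this gives a combinatorial formula for the best approximation ratio of polynomial-size tame algorithms on Gaussian NK landscapes. In the same regime, the solubility transition for random neighborhoods is exponentially hard for tame algorithms for every $k\ge2$, and for random regular neighborhoods we locate the onset of this hardness exactly.

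## 1. Introduction

An NK landscape (Kauffman, 1993) is a sum of $n$ random tables, each of which reads one main variable and $k$ neighbors. Its worst-case complexity depends on the neighborhoods. Adjacent neighborhoods allow dynamic programming, while arbitrary ones give an NP-complete problem for $k\ge2$ (Weinberger, 1996; Wright, Thompson, & Zhang, 2000). For constraints of bounded arity over large alphabets, treewidth governs the worst case under standard hypotheses (Grohe, 2007; Marx, 2010).

Random tables behave differently. Gao and Culberson (2002) found the solubility transitions of their binary models to be easy, and Choi, Jung, and Kim (2008) located the transition of the fixed ratio model for $k=2$. In the uniform probability model, the reason was that soluble instances fall apart into small components. Gao and Culberson closed with a broader question. Do real-valued landscapes have *fuzzy components*? Can these be identified, and can a direct algorithm obtain from them what an evolutionary algorithm obtains?

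In this paper, we answer this question for alphabets of large size $A$. The components turn out to be an *ordered* sequence of small blocks. A table may read earlier blocks freely, but the rarity of its value must be paid for by the variables of the last block that it reads. *Block search* fixes the blocks one at a time and never returns to them. We compare it with *tame* algorithms (Definition 2.4), which are circuits of any depth whose intermediate values have bounded-depth descriptions. Our results are as follows.

1. On every structure and for every distribution of the entries, the output of a tame algorithm of size $A^s$ can be paid for by blocks of size $b$. The error per table of an NK landscape is $O(s/b+\eta)$, where $\eta$ is the tameness parameter (Theorem 4.1). Block search nearly attains whatever such blocks can pay for (Theorem 3.1).
2. Let $n=A^{o(1)}$. For every sequence of NK structures, we determine the best approximation ratio of polynomial-size tame algorithms on Gaussian tables. It equals 1 exactly when the incidence matrix is nearly block triangular with bounded blocks (Theorem 5.1). This can happen when the treewidth is linear.
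3. For finding exact solutions of the decision version, a peeling procedure identifies the blocks. On a fixed structure with $A\to\infty$, their size determines the exponent that tame algorithms need, up to a logarithmic factor and a small change of density (Lemma 3.1 and Theorem 4.2).
4. Let $n=A^{o(1)}$, and let each entry be 1 with probability $A^{-\gamma}$. The solubility threshold is $\gamma=1$. For random neighborhoods with $k\ge2$, tame algorithms need size $A^{\Omega(n)}$ just below it. For random regular neighborhoods, their cost jumps from polynomial to $A^{\Omega(n)}$ at $\gamma=1/k$ (Theorems 5.2 and 5.3).

The closest earlier work is on subgraph isomorphism. Rossman (2008) introduced the method of following a planted subgraph through the gates of a bounded-depth circuit. Amano (2010), Li, Razborov, and Rossman (2017), and Rosenthal (2019) developed it into a characterization of the cost of *detecting* a fixed pattern at its threshold; see Chukhin (2026) for recent related bounds. We take from this method the idea of selecting the first gate that depends on many variables. Here, however, solutions may be abundant, the algorithm chooses among them, and we must account for all $n$ variables while $s$ stays bounded. The new ingredients are a chain of gates selected by their maximal monomials and a single moment estimate for the whole chain.

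For fixed $n$, our Gaussian model is the nonhierarchical random energy model of Bolthausen and Kistler (2006), who computed its free energy. Bhamidi, Gamarnik, and Gong (2025) proved that a greedy method is optimal among online algorithms for dense submatrices. Gamarnik, Jagannath, and Wein (2020) derived circuit lower bounds for particular random optimization problems from overlap gaps.

Section 2 defines the models and the algorithms. Section 3 analyzes block search, and Section 4 proves the lower bounds. Section 5 applies them to NK neighborhoods, and Section 6 discusses implications and limitations.

## 2. NK Landscapes, their Probabilistic Models and Tame Algorithms

A *structure* consists of variables $V=\{1,\dots,n\}$ and nonempty *scopes* $N_1,\dots,N_m\subseteq V$ of size at most $k+1$. It is an *NK structure* if $m=n$ and $i\in N_i$ for all $i$. Each variable takes one of $A\ge8$ values. A landscape is a function
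$$f(x)=\sum_{i=1}^m f_i(x),$$
where the table $f_i$ has one *cell* for each assignment to $N_i$. For a set $F$ of tables, $N(F)$ is the union of their scopes, and $x(F)$ is the set of cells that $x$ selects in them. For a vector $w$, we write $w(F)=\sum_{i\in F}w_i$.

**Definition 2.1.** *The entries in all cells are independent, with a common law $\nu$ on the reals. In the* Gaussian model, *$\nu$ is standard normal. In the* uniform probability model *with exponent $\gamma>0$, an entry is 1 with probability $A^{-\gamma}$ and 0 otherwise, and a* solution *is an $x$ with $f(x)=m$.*

To treat all laws together, we measure an entry by how rare it is.

**Definition 2.2.** *The* rarity *of a value $a$ is $\rho(a)=-\log_A\nu([a,\infty))$. The* profile *of $x$ is the vector $(\rho(f_i(x)))_{i\le m}$.*

A random entry has rarity at least $t$ with probability at most $A^{-t}$. Putting $\theta=1-1/\ln A$ and integrating this bound, we get
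$$E\,A^{\theta\rho}\le \ln A. \tag{2.1}$$
In the Gaussian model, $a\le\sqrt{2\rho(a)\ln A}$. In the uniform probability model, $\rho(0)=0$ and $\rho(1)=\gamma$.

**Definition 2.3.** *Given an ordered partition $V_1,V_2,\dots$ of $V$, a table* ends *in the last block that meets its scope. A vector $w\ge0$ is $b$-*decomposable *if there is an ordered partition into blocks of size at most $b$ such that*
$$w(F)\le|N(F)\cap V_j| \tag{2.2}$$
*for every $j$ and every set $F$ of tables that end in $V_j$. We write $\Phi_b$ for the maximum of $\sum_i\sqrt{w_i}$ over all $b$-decomposable $w$.*

These blocks are our fuzzy components. Note that $\Phi_b$ depends only on the structure.

We now define the algorithms. A *test* is any measurable Boolean function of one entry, so no encoding of the entries is assumed. A *circuit* consists of constants, tests and arbitrary Boolean gates of fan-in two. All of these count as gates.

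**Definition 2.4.** *An algorithm is a family of circuits $C_v$, $v\in V$, where $C_v$ outputs the $\lceil\log_2A\rceil$ bits of $x_v$. For $s\ge1$, it is $(s,\eta)$-*tame *if there are integers $d\ge1$ and $\Lambda\ge\max(k+1,\log_2A)$ with $\Lambda^d\le A^\eta$ such that*

*(1) each $C_v$ has at most $\min(A^s,2^\Lambda)$ gates and reads at most $\Lambda$ tables; and*

*(2) the function at each gate can also be computed from tests by an unbounded fan-in AND/OR circuit of depth at most $d$ with at most $2^\Lambda$ gates.*

The circuits may depend arbitrarily on the structure. Randomized algorithms are covered by fixing their coins. If $\Lambda\ge m$, all the $C_v$ may be one circuit that reads the whole landscape. The descriptions in (2) may be much larger than $A^n$, so exhaustive search can be tame, with $s$ about $n$.

The next lemma supplies examples. A *wide gate* is an AND or OR of any number of bits, or any circuit with at most $\ell$ input bits.

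**Lemma 2.1.** *Suppose that each $C_v$ has at most $A^s$ gates, reads at most $\ell$ tables, and works in rounds. Each round applies at most $c$ layers of wide gates to tests and to bits stored by earlier rounds, and at most $\ell$ bits are stored in the whole run. Then (1) and (2) hold with $d=2c+2$ and $\Lambda=O(\ell+k+s\log A)$.*

*Proof:* A gate has value 1 if and only if there is a string of stored bits such that every round, given this string, reproduces its own part of it, and the gate evaluates to 1. This is an OR over at most $2^\ell$ strings of an AND of conditions. Each condition has at most $c$ layers of wide gates, since the internal gates of a wide gate are also wide gates. Write each function of $\ell$ bits in disjunctive normal form, and push negations to the tests. The result has depth at most $2c+2$ and size $A^s2^{O(\ell)}$. □

Bounded-depth circuits are the case of one round. An evolutionary algorithm also fits the lemma. In one round it can generate offspring from the stored individuals by any efficient mutation, crossover or model-building operator, look up their entries, compare them pairwise, and store the best one not yet stored. Such an algorithm is therefore $(O(1),o(1))$-tame when $k$ is fixed, its time is $A^{O(1)}$, and $n$, $m$, the number of bits read per entry and the total number of *accepted* individuals are $A^{o(1)}$.

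Next suppose that each variable lies in a bounded number of scopes. A bounded number of parallel rounds of local search, reading $O(\log A)$ bits per entry, then has $\ell=O(\log A)$. In this case $\eta$ is small for large constant $A$, uniformly in $n$.

## 3. Analysis of Block Search

We first identify the components for a given vector $w$, using a variant of the usual peeling of cores. For $U\subseteq W\subseteq V$, let $E_W(U)$ be the set of tables whose scope lies in $W$ and meets $U$. A nonempty set $W$ is a *$b$-core* if $w(E_W(U))>|U|$ for every nonempty $U\subseteq W$ with $|U|\le b$.

**Lemma 3.1.** *A vector $w\ge0$ is $b$-decomposable if and only if it has no $b$-core. A decomposition or a core can be found with $n^b\,\mathrm{poly}(n,m)$ operations.*

*Proof:* Given a decomposition and a nonempty $W$, let $V_j$ be the last block that meets $W$, and let $U=W\cap V_j$. The tables of $E_W(U)$ end in $V_j$, so (2.2) gives $w(E_W(U))\le|U|$. Thus $W$ is not a core.

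Conversely, start with $W=V$ and put $\psi(U)=|U|-w(E_W(U))$. If $W$ is nonempty and not a core, some nonempty $U$ maximizes $\psi$ among all subsets of $W$ of size at most $b$. Make $U$ the last of the blocks still to be placed, delete it from $W$, and repeat. The tables that end in $U$ are those of $E_W(U)$. For $F\subseteq E_W(U)$ and $S=N(F)\cap U$, no table of $F$ meets $U\setminus S$. Hence
$$\psi(U)\ge\psi(U\setminus S)\ge\psi(U)-|S|+w(F),$$
which is (2.2). □

*Block search* takes an ordered partition and thresholds $a_i\in[-\infty,\infty)$. For each block in turn, it chooses the first assignment that gives $f_i\ge a_i$ for all tables ending in that block. If there is none, the block *fails* and receives a fixed default assignment. With blocks of size at most $b$, this takes at most $mA^b$ table lookups. If $k$ is fixed and $n,m=A^{o(1)}$, block search is $(b+k+1,o(1))$-tame by Lemma 2.1, with one round per block.

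The following second moment calculation is that of Bolthausen and Kistler (2006), applied to one block at a time.

**Theorem 3.1.** *Let $w$ satisfy (2.2) for the given partition, let $0<\varepsilon<1$, and suppose that $\nu([a_i,\infty))\ge A^{-(1-\varepsilon)w_i}$ for all $i$. Then the block $V_j$ fails with probability at most $|V_j|A^{-\varepsilon}$.*

*Proof:* The earlier choices are independent of the tables that end in $V_j$, so we condition on them. Let $X$ count the acceptable assignments to $V_j$. Two independent uniform assignments agree exactly on $U\subseteq V_j$ with probability at most $A^{-|U|}$. They then share the cells of the tables with $N_i\cap V_j\subseteq U$. By (2.2), these tables have total weight at most $|U|$. Therefore
$$\frac{E X^2}{(EX)^2}\le\sum_{U\subseteq V_j}A^{-|U|}A^{(1-\varepsilon)|U|}=(1+A^{-\varepsilon})^{|V_j|},$$
and $\Pr\{X>0\}\ge (EX)^2/EX^2\ge1-|V_j|A^{-\varepsilon}$. □

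**Corollary 3.1.** *In the Gaussian model, for $0<\varepsilon<1$, some block search with blocks of size at most $b$ returns an $x$ with*
$$f(x)\ge(1-\varepsilon)\Phi_b\sqrt{2\ln A}-Y,$$
*where $Y\ge0$ and $EY\le3m+bA^{-\varepsilon}\Phi_b\sqrt{2\ln A}$.*

*Proof:* Let $w$ attain $\Phi_b$, and put $t_i=\sqrt{2(1-\varepsilon)w_i\ln A}$. Take $a_i=t_i-2$ if $t_i\ge2$, and $a_i=-\infty$ otherwise. Theorem 3.1 applies because $\nu([a,\infty))\ge e^{-(a+2)^2/2}$ for $a\ge0$.

Let $Y=\sum_i(t_i-f_i(x))_+$. A table with $a_i=-\infty$ does not influence $x$, so it contributes at most 3 to $EY$. Any other table contributes at most 2 to $Y$ if its block succeeds. If the block fails, it contributes at most $t_i$ plus the absolute value of the default entry, which is standard normal. Its expected contribution is thus at most $3+bA^{-\varepsilon}t_i$. □

## 4. Analysis of Tame Algorithms

Throughout this section, we fix an $(s,\eta)$-tame algorithm. We write $x$ for its output and $w$ for the profile of $x$. Note that $3\le\Lambda\le A^\eta$.

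The proof has three steps. We first show that a tame gate can single out only a few sets of cells. We then find a chain of gates that single out the cells of $x$ block by block, and that continue to do so when the cells of later blocks are resampled. Finally, we show that earlier blocks therefore cannot have been chosen to make later tables lucky.

### 4.1 The Monomials of a Tame Gate

Let $f'$ be an independent copy of $f$, and let $\xi=(f,f')$. For a set $Z$ of cells, $\xi^Z$ is the pair obtained by exchanging the entries of $f$ and $f'$ on $Z$. For fixed $Z$, it has the same law as $\xi$. Gates are always evaluated on the first member of a pair.

A set $B$ of cells is a *monomial of the gate $g$ at $\xi$* if
$$\sum_{Z\subseteq B}g(\xi^Z)\equiv1\pmod2 .$$
Equivalently, $B$ occurs in the multilinear polynomial over $\mathbb F_2$ that represents $Z\mapsto g(\xi^Z)$.

Put $K=\Lambda^{26d}\le A^{26\eta}$. A variable $v$ is *good* for $\xi$ if every gate of $C_v$ has at most $K^t$ monomials of size $t$ at $\xi^Z$, for all $1\le t\le\Lambda$ and all sets $Z$ with at most one cell in each table. Otherwise $v$ is *bad*.

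We use Håstad's (1986) switching lemma in the following form (O'Donnell, 2014, Section 4.4). Take a DNF or CNF of width at most $D$. Independently leave each input free with probability $p$, and otherwise fix it uniformly. Then the restricted function has decision tree depth at least $t$ with probability at most $(5pD)^t$.

**Lemma 4.1.** *Each variable is bad with probability at most $A^{-4}$.*

*Proof:* The tables read by $C_v$ contain $M\le\Lambda A^{k+1}<2^{2\Lambda^2}$ cells, and no other cells matter. Fix a gate $g$ and a size $t\le\Lambda$. Put
$$q=4\Lambda^3,\qquad D=9\Lambda^6,\qquad p=(10D)^{-d}.$$

Fix $\xi$, and let $G(\sigma)=g(\xi^\sigma)$ for $\sigma\in\{0,1\}^M$. Each test becomes a constant or a literal, so $G$ has an AND/OR circuit of depth at most $d$ and size at most $2^\Lambda$. Apply the switching lemma to one layer after another, each time with parameter $1/(10D)$. It follows that a random restriction with parameter $p$ leaves $G$ with decision tree depth at most $D$, except with probability $2^{\Lambda-D}$.

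A decision tree of depth $D$ has at most $2^t\binom Dt\le(2D)^t$ monomials of size $t$. This follows by induction from $P=P_0+z(P_0+P_1)$, where $z$ is the variable at the root.

Let $\sigma$ be uniform, and let $X$ count the monomials of size $t$ of $g$ at $\xi^\sigma$. Let $\Gamma$ contain each cell independently with probability $p$, and let $X_\Gamma$ count those monomials that lie in $\Gamma$. They are the monomials of $z\mapsto G(\sigma+z)$, $z\in\mathbb F_2^\Gamma$, which is a random restriction of $G$ with some inputs negated. Jensen's inequality gives $E_\Gamma X_\Gamma^q\ge(p^tX)^q$. Since $M^{tq}\le2^{8\Lambda^6}$, we obtain
$$EX^q\le p^{-tq}\left((2D)^{tq}+2^{\Lambda-D}M^{tq}\right)\le2(2D/p)^{tq}.$$
Now $4D/p\le(90\Lambda^6)^{d+1}\le K$, so $\Pr\{X>K^t\}\le2^{1-q}$.

Average over $\xi$. For fixed $Z$, the pairs $\xi^\sigma$ and $\xi^Z$ have the same law, so the same bound holds at $\xi^Z$. There are at most $2^\Lambda$ gates, $\Lambda$ sizes and $(M+1)^\Lambda\le2^{2\Lambda^3}$ relevant sets $Z$. The union bound is at most $2^{-\Lambda^3}\le A^{-4}$. □

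### 4.2 Extracting Blocks from a Computation

A *schedule* is a function $\beta$ with values at least $k+1$. It bounds the size of the next block in terms of the number of variables not yet covered.

**Lemma 4.2.** *For every schedule $\beta$ and every $\xi$, there are a partition of the tables into nonempty sets $E_1,\dots,E_r$ and a remainder $E_*$, good variables $v_1\le\dots\le v_r$, and gates $g_j$ of $C_{v_j}$ with the following properties. Write*
$$W_j=N(E_1\cup\dots\cup E_j),\qquad V_j=W_j\setminus W_{j-1},\qquad\beta_j=\beta(n-|W_{j-1}|).$$

*(a) The circuit $C_{v_j}$ reads every table of $E_j$, and $|V_j|\le\beta_j$. The gate $g_j$ is an output gate unless $|V_j|>\beta_j/2$, in which case we call step $j$ large.*

*(b) The set $x(E_j)$ is a monomial of $g_j$ at $\xi^{x(I)}$ for every $I\subseteq E_j\cup\dots\cup E_r\cup E_*$.*

*(c) For every good $v$, the circuit $C_v$ outputs $x_v$ on $\xi^{x(E_*)}$.*

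*Proof:* Suppose that $E_1,\dots,E_{j-1}$ have been chosen, and let $R$ be the set of remaining tables. For a gate $g$, let $P_g$ be the multilinear polynomial over $\mathbb F_2$ that represents $I\mapsto g(\xi^{x(I)})$ for $I\subseteq R$. Here $x$ always denotes the output on $\xi$ itself. Define the *span* of $g$ as the maximum of $|N(I)\setminus W_{j-1}|$ over the monomials $I$ of $P_g$, with span 0 for constants.

A test has span at most $k+1$. If $g$ has inputs $g'$ and $g''$, then $P_g$ is a linear combination of $1$, $P_{g'}$, $P_{g''}$ and $P_{g'}P_{g''}$. So the span of $g$ is at most the sum of the spans of its inputs.

Go through the good variables $v$ in increasing order. As long as some output gate of $C_v$ has a nonconstant polynomial, make a step with $v_j=v$ as follows.

**Case 1:** Some gate of $C_v$ has span greater than $\beta_j/2$. Let $g_j$ be the first such gate in a topological order. Its span is at most $\beta_j$. Let $E_j$ be an inclusion-maximal monomial of $P_{g_j}$ that attains this span.

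**Case 2:** There is no such gate. Let $g_j$ be a nonconstant output gate, and let $E_j$ be any inclusion-maximal monomial of $P_{g_j}$.

Each step removes at least one table, so the process ends. Let $E_*$ be the final $R$. Property (a) holds by construction.

For (b), sum $P_{g_j}$ over all values of the coordinates in $E_j$, with the other coordinates fixed arbitrarily. A monomial that does not contain $E_j$ contributes 0. By maximality, the only other monomial is $E_j$, and it contributes 1.

For (c), when we leave $v$, its output polynomials are constant on the subsets of the current $R$, and this $R$ contains $E_*$. □

### 4.3 The Excess of the Blocks

We next measure how far the profile $\theta w$ is from satisfying (2.2). Define
$$\Delta_j=\max_{F\subseteq E_j}\bigl(\theta w(F)-|N(F)\cap V_j|\bigr)\ge0,\qquad \Delta=\sum_{j=1}^r\Delta_j+\theta w(E_*),$$
and let $F_j$ attain the maximum in $\Delta_j$. All ties, here and in Lemma 4.2, are broken by fixed rules.

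**Lemma 4.3.** *If the schedule allows at most $J$ large steps, then with probability at least $1-1/A$,*
$$\Delta\le sJ+32\eta(n+m)+2 .$$

*Proof:* Let $Q$ be the set of bad variables. Since $\eta\ge1/\ln A\ge1/A$, Lemma 4.1 and Markov's inequality give $\Pr\{|Q|>\eta n\}\le A^{-3}$.

The *type* of $\xi$ consists of $Q$, the values of $x$ on $Q$, and the sequence $(v_j,g_j,E_j,F_j)_{j\le r}$. It does not record the other values of $x$. We count the types with $|Q|\le\eta n$.

- There are at most $2^nA^{\eta n}$ choices for $Q$ and the values on it.
- List the tables of $E_1,E_2,\dots,E_r$ in this order. The variables $v_j$ attached to them form a nondecreasing sequence of length at most $m$, for which there are at most $2^{n+m}$ choices.
- For each listed table, give its index among the tables read by its circuit, say whether it ends a step, and say whether it lies in $F_j$. This gives at most $(4\Lambda)^m$ choices.
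- The large steps are now determined, and there are at most $A^{sJ}\Lambda^m$ choices for the gates.

In total there are at most $A^{sJ+3\eta n+5\eta m}$ types. We claim that each type $\tau$ satisfies
$$E\bigl[A^\Delta\,\mathbf 1\{\text{type}=\tau\}\bigr]\le(K\ln A)^m\le A^{27\eta m}. \tag{4.1}$$
Given the claim, we sum over the types and apply Markov's inequality. The lemma then fails with probability at most $A^{-2}+A^{-3}\le1/A$.

To prove (4.1), fix $\tau$. This fixes all the sets $E_j,F_j,W_j,V_j$ and $E_*$. For an assignment $y$, let $\mathcal E_y$ be the set of pairs $\xi$ with type $\tau$ and output $y$. On $\mathcal E_y$ we have $A^\Delta=\Psi_y(f)$, where
$$\Psi_y(f)=\prod_{j=1}^rA^{\theta\sum_{i\in F_j}\rho(f_i(y))-|N(F_j)\cap V_j|}\cdot\prod_{i\in E_*}A^{\theta\rho(f_i(y))}.$$
Put $F=F_1\cup\dots\cup F_r\cup E_*$, and let $\zeta=(h,h')$ be a pair of independent landscapes. For each fixed $y$, the pair $\zeta^{y(F)}$ has the law of $\xi$, and its first member agrees with $h'$ on $y(F)$. The left side of (4.1) is therefore
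$$E\sum_y\mathbf 1\{\zeta^{y(F)}\in\mathcal E_y\}\,\Psi_y(h'). \tag{4.2}$$

We enumerate the assignments that contribute to (4.2) by a tree that depends on $\zeta$. Its nodes at level $j$ are assignments $y^j$ to $W_j$, and its root is the empty assignment. A node $y^{j-1}$ determines the pair
$$\zeta_j=\zeta^{\,y^{j-1}(F_1\cup\dots\cup F_{j-1})}.$$
For $j\le r$, its children are the extensions $y^j$ for which $y^j(E_j)$ is a monomial of $g_j$ at $\zeta_j$. If there are more than $K^{|E_j|}$ such extensions, we give the node no children. A node $y^r$ determines a full assignment $\hat y$: on $Q$ we use the values recorded in $\tau$, and for $v\notin Q$ we use the output of $C_v$ on $\zeta_{r+1}$.

Suppose that $\xi=\zeta^{y(F)}$ lies in $\mathcal E_y$. Along the restrictions of $y$ we have
$$\zeta_j=\xi^{\,y(F_j\cup\dots\cup F_r\cup E_*)}.$$
By Lemma 4.2(b), $y(E_j)$ is a monomial of $g_j$ at $\zeta_j$. Distinct extensions give distinct sets of cells, because $V_j\subseteq N(E_j)$. As $v_j$ is good for $\xi$ and $|E_j|\le\Lambda$, there are at most $K^{|E_j|}$ such extensions. So the restrictions of $y$ form a path to level $r$. By Lemma 4.2(c), this path has $\hat y=y$. In particular, different contributing assignments have different paths.

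Give a node $y^{j-1}$, $j\le r$, the weight
$$T_j=A^{-|N(F_j)\cap V_j|}\sum_{a}\ \prod_{i\in F_j}A^{\theta\rho(h'_i(y^{j-1},a))},$$
where $a$ ranges over all assignments to $N(F_j)\cap V_j$. Give a node at level $r$ the weight $T_*=\prod_{i\in E_*}A^{\theta\rho(h'_i(\hat y))}$. For a contributing $y$, the $j$th factor of $\Psi_y(h')$ is one of the terms of $T_j$. Hence the sum in (4.2) is at most the sum of $T_1\cdots T_rT_*$ over all paths to level $r$.

Let $\mathcal F_j$ be the $\sigma$-field generated by all of $h$ and by the tables of $h'$ in $E_1\cup\dots\cup E_j$. The tree down to level $j$ and the weights $T_1,\dots,T_j$ are $\mathcal F_j$-measurable. The tables of $h'$ in $E_j$ are independent of $\mathcal F_{j-1}$. By (2.1), each node at level $j-1$ therefore satisfies
$$E[T_j\mid\mathcal F_{j-1}]\le(\ln A)^{|F_j|}.$$
Let $S_j$ be the sum of $T_1\cdots T_j$ over the paths to level $j$, with $S_0=1$. A node at level $j-1$ never has more than $K^{|E_j|}$ children, so
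$$E[S_j\mid\mathcal F_{j-1}]\le(K\ln A)^{|E_j|}S_{j-1}.$$
Finally, each $\hat y$ is $\mathcal F_r$-measurable, so $E[T_*\mid\mathcal F_r]\le(\ln A)^{|E_*|}$. Multiplying these bounds gives (4.1). □

### 4.4 The Optimization Version

We can now prove the main result.

**Theorem 4.1.** *Take any structure, any law $\nu$, any $(s,\eta)$-tame algorithm and any integer $b$ with $k+1\le b\le n$. With probability at least $1-1/A$, the profile $w$ of the output admits a $b$-decomposable vector $\tilde w\le w$ with*
$$\sum_{i=1}^m(w_i-\tilde w_i)\le\frac{8sn}{b}+66\eta(n+m).$$
*In particular, in the Gaussian model on an NK structure, with the same probability,*
$$f(x)\le\sqrt{2\ln A}\,\Bigl(\Phi_b+n\sqrt{8s/b+132\eta}\Bigr). \tag{4.3}$$

*Proof:* Use the constant schedule $\beta=b$. Each large step covers more than $b/2$ new variables, so we may take $J=2n/b$. Since $sn/b\ge1$, Lemma 4.3 gives $\Delta\le4sn/b+32\eta(n+m)$.

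For each $j$, form a flow network in which table $i\in E_j$ supplies at most $\theta w_i$ to the variables of $N_i\cap V_j$, and each variable absorbs at most 1. By the max-flow min-cut theorem, the maximum flow has value $\theta w(E_j)-\Delta_j$. Let $\tilde w_i$ be the flow out of table $i$, and put $\tilde w_i=0$ on $E_*$.

Order the nonempty sets $V_j$ by their indices, and append the remaining variables as singletons. A table of $E_j$ with positive flow lies in $W_j$ and meets $V_j$, so it ends in $V_j$. The capacities of the variables give (2.2). Thus $\tilde w$ is $b$-decomposable.

We have $\sum_i(\theta w_i-\tilde w_i)=\Delta$ and $\sum_i\tilde w_i\le n$. Also $\theta>1/2$ and $1-\theta\le\eta$. Hence
$$\sum_i(w_i-\tilde w_i)\le\frac{\Delta+(1-\theta)n}{\theta}\le2\Delta+2\eta n,$$
which proves the first assertion. For (4.3), use $f_i(x)\le\sqrt{2w_i\ln A}$, the inequality $\sqrt{w_i}\le\sqrt{\tilde w_i}+\sqrt{w_i-\tilde w_i}$, and the Cauchy–Schwarz inequality. □

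### 4.5 The Decision Version

Theorem 4.1 can overlook a small part of the structure, whereas a solution must satisfy every table. A schedule with shrinking blocks deals with this.

**Theorem 4.2.** *Consider the uniform probability model with exponent $\gamma$ on any structure. Let $2/\ln A\le\varepsilon<1$, and let $b$ be an integer with $2(k+1)\le b\le n$. Suppose that the constant vector $(1-\varepsilon)\gamma$ is not $b$-decomposable, and that*
$$\varepsilon b\ge16s\ln(en/b)+128\eta(n+m)+8 .$$
*Then an $(s,\eta)$-tame algorithm outputs a solution with probability at most $A^{-\varepsilon}$.*

*Proof:* By Lemma 3.1, there is a nonempty set $W$ such that
$$\gamma|E_W(U)|>\frac{|U|}{1-\varepsilon}\qquad\text{for all }U\subseteq W\text{ with }1\le|U|\le b. \tag{4.4}$$
If $|W|\le b$, take $U=W$. The expected number of assignments to $W$ that satisfy the tables inside $W$ is then less than $A^{-\varepsilon}$, and we are done.

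Assume $|W|>b$, and condition on all tables whose scope is not contained in $W$. The circuits $C_v$, $v\in W$, become an $(s,\eta)$-tame algorithm for the structure induced on $W$. Apply Lemmas 4.2 and 4.3 to this structure with $\beta(u)=\max(u,b)/2$. While more than $b$ variables are uncovered, each large step covers more than a quarter of them. After that, there are at most three large steps. So we may take $J=4\ln(en/b)$, and with probability at least $1-1/A$ we have $\Delta\le\varepsilon b/4$.

Now suppose that the output is a solution, so that all $w_i=\gamma$. We claim that some $U\subseteq W$ with $b/2<|U|\le b$ satisfies
$$\theta\gamma|E_W(U)|\le|U|+\Delta. \tag{4.5}$$
If more than $b$ variables are never covered, let $U$ consist of $b$ of them. Then $E_W(U)\subseteq E_*$, and (4.5) follows. Otherwise, let $U=W\setminus W_j$ for the first $j$ with $|W\setminus W_j|\le b$. Step $j$ covers at most half of the uncovered variables, so $|U|>b/2$. The tables that meet $U$ lie in $E_{j+1}\cup\dots\cup E_r\cup E_*$. Summing $\theta w(E_l)\le|V_l|+\Delta_l$ over $l>j$ and adding $\theta w(E_*)$ gives (4.5).

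Since $\theta\ge1-\varepsilon/2$, (4.4) and (4.5) imply $\Delta>\varepsilon|U|/2>\varepsilon b/4$. This has probability at most $1/A\le A^{-\varepsilon}$. □

Let $\omega(\gamma)$ be the least $b$ for which the constant vector $\gamma$ is $b$-decomposable. Fix the structure and $\varepsilon$, and let $A\to\infty$ and $\eta\to0$. By Theorem 3.1, the exponent $s=\omega(\gamma/(1-\varepsilon))+k+1$ suffices to find a solution whenever it is finite. By Theorem 4.2, an exponent $\Omega(b/\ln(en/b))$ with $b=\omega((1-\varepsilon)\gamma)$ is then necessary, with a constant depending only on $\varepsilon$ and $k$.

## 5. Analysis of NK Neighborhoods

In this section, $k$ is fixed, $n\to\infty$ and $n=A^{o(1)}$. An algorithm is *tame of exponent $s$* if it is $(s,o(1))$-tame. An instance has at most $nA^{k+1}$ cells, so a bounded exponent means polynomial size. We write "whp" for "with probability tending to 1".

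In an NK structure we have $F\subseteq N(F)$, so the constant vector 1 is $n$-decomposable. Theorem 3.1, Corollary 3.1 and the union bound over the $A^n$ assignments show that, for *every* choice of neighborhoods:

- the uniform probability model is whp soluble if $\gamma<1$, and whp insoluble if $\gamma>1$;
- in the Gaussian model, whp $\max f=(1+o(1))\,n\sqrt{2\ln A}$.

To this order, the neighborhoods affect only what can be found.

### 5.1 Arbitrary Neighborhoods

Given an ordered partition, match tables to distinct variables, where a table may use only a variable of its scope in the block where it ends. Let $\mu_b$ be the size of the largest such matching over all partitions with blocks of size at most $b$. The matched tables and variables form a block triangular submatrix of the incidence matrix with nonzero diagonal. For $b=1$, this is the approximate triangular form of Richardson and Urbanke (2001).

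**Theorem 5.1.** *Take the Gaussian model on any sequence of NK structures. The supremum of the ratios $\alpha$ for which some tame algorithm of bounded exponent achieves $f(x)\ge\alpha\max f$ whp is*
$$\alpha^*=\lim_{b\to\infty}\liminf_{n\to\infty}\frac{\Phi_b}{n},$$
*and block search approaches it. Moreover, $\alpha^*=1$ if and only if $\lim_b\liminf_n\mu_b/n=1$.*

*Proof:* By Corollary 3.1, block search achieves every ratio below $\liminf_n\Phi_b/n$. By (4.3), exponent $s$ allows a ratio of at most $\liminf_n\Phi_b/n+\sqrt{8s/b}$. Letting $b\to\infty$ proves the formula.

The indicator of the matched tables is $b$-decomposable, so $\mu_b\le\Phi_b$. Conversely, let $w$ be $b$-decomposable. By (2.2) and the max-flow min-cut theorem, the tables can send the amounts $\min(w_i,1)$ to their permitted variables. The integrality of bipartite matchings gives
$$\mu_b\ge\sum_i\min(w_i,1). \tag{5.1}$$
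Take $w$ attaining $\Phi_b$. As $\sum_iw_i\le n$, we have $\sum_i(1-\sqrt{w_i})^2\le2(n-\Phi_b)$, and so
$$n-\mu_b\le2\sum_i|1-\sqrt{w_i}|\le\sqrt{8n(n-\Phi_b)}. \tag{5.2}$$
This proves the last assertion. □

Adjacent neighborhoods have $\mu_1\ge n-k$. Acyclic neighborhoods, with $N_i\subseteq\{1,\dots,i\}$, have $\mu_1=n$. The latter can have linear treewidth: take one variable for each vertex and each edge of a cubic expander, and let each edge read its two ends. Thus a structure that is hard in the worst case can be easy to approximate with random tables.

### 5.2 Random Neighborhoods

We now choose the $k$ neighbors of each variable uniformly, and independently for different variables, as Gao and Culberson do. The algorithms may depend on the chosen structure.

**Theorem 5.2.** *Let $k\ge2$ and $0.99<\gamma<1$. There is a constant $c>0$ such that whp the structure has the following property. A tame algorithm of exponent $cn$ has probability $o(1)$ of finding a solution in the uniform probability model, and probability $o(1)$ of reaching $(1-c)\max f$ in the Gaussian model.*

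*Proof:* Let $|W|=\lambda n$ with $0.15\le\lambda\le0.16$. Each $i\in W$ has $N_i\subseteq W$ with probability at most $\lambda^2$, independently. Let $H$ be the binary entropy function in natural units. The expected number of sets $W$ of this size that contain at least $|W|-0.01n$ scopes is at most $e^{n\phi}$, where
$$\phi=H(\lambda)+\lambda H(0.01/\lambda)+2(\lambda-0.01)\ln\lambda\le0.440+0.038-0.513<0 .$$
So whp there is no such set.

Take $b=\lfloor n/100\rfloor$. In any ordered partition with blocks of size at most $b$, some initial segment $W$ has its size in the above range. The variables of $W$ can be matched only to tables whose scope lies in $W$. Hence $\mu_b\le0.99n$.

By (5.2), $\Phi_b\le(1-10^{-5})n$, and (4.3) gives the Gaussian assertion for small $c$. Choose $\varepsilon>0$ with $(1-\varepsilon)\gamma>0.99$. By (5.1), the constant vector $(1-\varepsilon)\gamma$ is not $b$-decomposable, and Theorem 4.2 applies for small $c$. □

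### 5.3 Random Regular Neighborhoods

Let $N_i=\{i,\pi_1(i),\dots,\pi_k(i)\}$, where $\pi_1,\dots,\pi_k$ are independent uniform permutations of $V$. Here the onset of hardness can be computed exactly.

**Theorem 5.3.** *Take the uniform probability model on this structure, with $k\ge2$ and $\gamma$ fixed. If $\gamma<1/k$, block search finds a solution whp in polynomial time. If $1/k<\gamma<1$, solutions exist whp, but there is a constant $c>0$ such that, whp over the structure, a tame algorithm of exponent $cn$ finds one with probability $o(1)$.*

*Proof:* Suppose that $\gamma<\gamma'<1/k$, and fix $b$ with $\gamma'(kb+1)\le b$. Let $W$ be nonempty, and consider the hypergraph of the scopes inside $W$. If it has a connected component $U$ with $|U|\le b$, then each table of $E_W(U)$ has its main variable in $U$, so $|E_W(U)|\le|U|$. Otherwise, grow a set $U$ of size $b$ by repeatedly adding a variable that shares one of these scopes with an earlier one. Each variable lies in at most $k+1$ scopes, so $|E_W(U)|\le kb+1$. In both cases $\gamma'|E_W(U)|\le|U|$. Thus there is no $b$-core, and Lemma 3.1 and Theorem 3.1 apply.

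Now suppose that $1/k<\gamma'<\gamma<1$, and choose $0<\delta<1$ with $\gamma'(k-\delta)>1$. The tables that meet a set $U$ of size $u\le n/(2k+2)$ are indexed by $U\cup\pi_1^{-1}U\cup\dots\cup\pi_k^{-1}U$. Expose the $ku$ preimages one at a time. Each repeats an index already seen with conditional probability at most $2(k+1)u/n$. If $U$ meets fewer than $(k-\delta)u$ tables, there are more than $(1+\delta)u$ repetitions. The expected number of such sets of size $u$ is at most
$$\binom nu2^{ku}\left(\frac{2(k+1)u}{n}\right)^{(1+\delta)u}\le\left(C_k(u/n)^\delta\right)^u,$$
where $C_k$ depends only on $k$. For a small constant $c_0>0$, the sum over $1\le u\le c_0n$ tends to 0. So whp $V$ is a $\lfloor c_0n\rfloor$-core for the constant vector $\gamma'$. Theorem 4.2 with $(1-\varepsilon)\gamma=\gamma'$ completes the proof. □

## 6. Implications and Conclusions

For large alphabets, fuzzy components explain what tame algorithms can achieve. Whenever such an algorithm reaches a given fitness on a Gaussian landscape, the structure has small ordered blocks on which one pass of block search reaches nearly the same fitness. Within the tame class and at any fixed accuracy, populations, crossover and model building therefore save at most a constant factor in the exponent. The blocks need not be weakly connected to one another. They need only admit a suitable order.

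The results also change the picture of the phase transition. In the binary setting, Gao and Culberson found easy instances at $k=2$. With large alphabets, the same random neighborhoods give an interval of soluble instances that are exponentially hard for tame algorithms.

Our theorems carry over to one family of binary landscapes. Let $A=2^\ell$, and split each variable into $\ell$ bits, each with its own table on all the bits of the original scope. If each entry is 0 with probability $p$, then the $\ell$ tables of a variable all take the value 1 with probability $A^{-\gamma}$, where $\gamma=-\log_2(1-p)$. A randomized algorithm can generate these $\ell$ entries from their product, so the lower bounds still apply. For such modular landscapes, Theorem 5.3 places the onset of hardness at $p=1-2^{-1/k}$, while the solubility threshold is $p=1/2$.

Three limitations remain. We prove nothing about binary landscapes with fixed $k$. The tame class does not in general contain algorithms that take exact sums over whole tables, such as belief propagation, or walks that accept $A^{\Omega(1)}$ moves. Finally, peeling identifies the components for a prescribed profile, but we give no polynomial algorithm for finding the profile that attains $\Phi_b$.
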